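# The minimal energy of robust targeted exploration for stable linear systems with energy-bounded disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much input energy is needed to identify a linear system to a prescribed accuracy when the disturbance is only known to have bounded energy. The system has at least two states, is fully measured, starts at rest, and lies in a known Kronecker-structured ellipsoid of Schur stable plants. We minimize the ratio of input energy to disturbance energy over all deterministic causal policies and all estimators. As the experiment length grows, this ratio converges to the reciprocal of the value of a finite-dimensional problem with one Riccati inequality. No experiment of any length does better. The problem is not convex, but its value is approached by a feedback policy that solves only convex programs and eigenvalue problems. We also obtain a closed formula for the energy needed to guarantee full-rank data. An example shows that inputs fixed in advance can need arbitrarily many times the minimal energy.

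## 1 Introduction

An identification experiment should deliver a sufficiently accurate model while perturbing the plant as little as possible. For stochastic noise, this trade-off is the subject of least costly experiment design [5]. The best input depends on the unknown plant, a difficulty that has been addressed by min–max designs [6] and by adaptive ones [7]. When the disturbance comes from nonlinearities or unmodeled dynamics, a bound on its energy is often easier to justify than a distribution. Such a disturbance can cancel the excitation and can make one plant imitate another.

Venkatasubramanian, Köhler, Cannon and Allgöwer [1, 2] formulated targeted exploration for this case. Given an ellipsoid of possible parameters and a bound on the disturbance energy, they seek an input of minimal energy that guarantees a desired accuracy. Their semidefinite program (SDP) produces a multi-sine input from a chain of sufficient conditions, with transients neglected. They leave conservatism and scalability as open issues.

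Other results for bounded disturbances include a robust version [11] of the fundamental lemma [12], offline inputs with guaranteed accuracy [8], and online inputs that reach a prescribed excitation [9]. For stabilization, short experiments have been compared with a plant-informed benchmark up to constant factors [10]. To our knowledge, the minimal energy itself has not been determined.

In this paper we determine it for long experiments, the regime considered in [1]. We use the model, prior and accuracy requirement of [1], and assume that there are at least two states and that every plant in the prior is stable. The contributions are as follows.

1. *The exact minimal energy (Theorem 9).* With disturbance energy $\gamma_{\rm w}$, every deterministic causal policy, combined with any estimator, needs input energy at least $\gamma_{\rm w}/g^\star$. Here $g^\star$ is the value of problem (15). An explicit policy approaches this bound as the length grows.
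2. *The exact energy threshold for full-rank data (Theorem 12).* For any compact convex set of stable plants, the threshold is $\gamma_{\rm w}\max\lambda_{\max}(W_{\rm u}^{-1}W_{\rm w})$. Here $W_{\rm u}$ and $W_{\rm w}$ are the controllability Gramians of the input and the disturbance, and the maximum is over the set.
3. *The need for feedback (Proposition 13).* With two states and one input, there are problems on which the best predetermined input exceeds the minimal energy by an arbitrarily large factor.

The argument rests on one observation. Up to a boundary case, the accuracy requirement holds exactly when every member of a convex family of quadratic forms is large on the data. Keeping one such form small is an $H_\infty$ control problem in which the disturbance is the controller. We show that a feedback experiment can make all of them large for the energy that the hardest one requires alone.

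Section 2 states the problem, and Section 3 computes the uncertainty left by a data record. Section 4 derives the policy and the minimal energy. Section 5 gives examples. The longer proofs are in the appendices.

## 2 Problem statement

**Notation:** For symmetric matrices, $\langle X,Y\rangle=\operatorname{tr}(XY)$. For a vector $x$ and $P\succeq0$, $\|x\|_P^2=x^\top Px$. For a sequence $u$, $\|u\|^2=\sum_k\|u_k\|^2$. The spectral norm of a matrix is $\|\cdot\|$, and the $H_\infty$ norm is $\|\cdot\|_\infty$. Parameters are written as matrices $\theta=[A\ B]$, with

$$\|\theta\|_D^2=\operatorname{tr}(\theta D\theta^\top)=\operatorname{vec}(\theta)^\top(D\otimes I)\operatorname{vec}(\theta).$$

### 2.1 Setting

Consider the system

$$x_{k+1}=A_{\rm tr}x_k+B_{\rm tr}u_k+w_k,\qquad x_0=0,\tag{1}$$

with measured state $x_k\in\mathbb R^{n_{\rm x}}$ and input $u_k\in\mathbb R^{n_{\rm u}}$. Write $\theta_{\rm tr}=[A_{\rm tr}\ B_{\rm tr}]$, $\phi_k=[x_k^\top\ u_k^\top]^\top$ and $n_\phi=n_{\rm x}+n_{\rm u}$. The experiment lasts $T$ steps.

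**Assumption 1.** The disturbance satisfies $\sum_{k=0}^{T-1}\|w_k\|^2\le\gamma_{\rm w}$ for a known $\gamma_{\rm w}>0$.

**Assumption 2.** For known $\hat\theta_0$ and $D_0\succ0$, the plant lies in $\Theta_0=\{\theta:\|\theta-\hat\theta_0\|_{D_0}\le1\}$.

**Assumption 3.** The matrix $A$ is Schur stable for every $[A\ B]\in\Theta_0$.

**Remark 4.** In [1], stability is assumed of the true plant, and transfer matrices are bounded over $\Theta_0$. We assume stability on all of $\Theta_0$. If a known gain $K$ stabilizes $\Theta_0$, the substitution $u_k=Kx_k+v_k$ preserves the form of the ellipsoids. Our results then apply to the energy of $v$.

Since $\Theta_0$ is compact, there is a constant $b\ge1$ such that all plants in $\Theta_0$, all $T$ and all $u,w$ satisfy

$$\sum_{k<T}\left(\|x_{k+1}\|^2+\|\phi_k\|^2\right)\le b\sum_{k<T}\left(\|u_k\|^2+\|w_k\|^2\right).\tag{2}$$

A *scenario* is a pair $(\theta_{\rm tr},w)$ with $\theta_{\rm tr}\in\Theta_0$ and $w$ as in Assumption 1.

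**Exploration goal:** Given $D_{\rm des}\succ0$, the final estimate must satisfy

$$\|\theta_{\rm tr}-\hat\theta_T\|_{D_{\rm des}}\le1\tag{3}$$

in every scenario. If $D_{\rm des}\preceq D_0$, then $\hat\theta_0$ already does so. The case of interest is therefore $D_{\rm des}\not\preceq D_0$.

### 2.2 Exploration strategies

A *policy* chooses $u_k$ as a deterministic function of $x_0,\dots,x_k$. An *estimator* is any function of the complete record. Predetermined inputs, including multi-sines, are special policies.

A policy *has energy $E$* if $\|u\|^2\le E$ in every scenario. We may assume that this bound holds along every state sequence. Indeed, switching to zero input just before the bound would be violated changes nothing in any scenario.

Let $E_T^\star$ be the infimum of the energies with which some policy of length $T$ and some estimator achieve (3), with $\inf\emptyset=\infty$. It is nonincreasing in $T$, and we write $E^\star_\infty$ for its limit. We use the convention $1/0=\infty$.

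## 3 Preliminaries on the uncertainty left by the data

Define

$$z_k=\begin{bmatrix}x_{k+1}\\ \phi_k\end{bmatrix},\qquad \Sigma_T=\sum_{k<T}z_kz_k^\top,\qquad \Phi=[\phi_0,\dots,\phi_{T-1}],$$

and let $L_T(\theta)=\sum_{k<T}\|x_{k+1}-\theta\phi_k\|^2$. The non-falsified set [4] is $\Theta_T=\{\theta:L_T(\theta)\le\gamma_{\rm w}\}$. The plants that can have produced the record are exactly those in $\Theta_T\cap\Theta_0$.

For a parameter $\theta$ and an $n_\phi\times n_\phi$ matrix $M\succeq0$, define the *weight*

$$\Pi(\theta,M)=\begin{bmatrix}I&-\theta\\-\theta^\top&\theta^\top\theta+M\end{bmatrix}.$$

One may think of $\theta$ and $M$ as the mean and the spread of a collection of models. The weights are exactly the positive semidefinite matrices with upper left block $I_{n_{\rm x}}$. They satisfy $\det\Pi=\det M$ and $\operatorname{rank}\Pi=n_{\rm x}+\operatorname{rank}M$.

For $\Pi=\Pi(\theta,M)$, any parameter $\vartheta$ and any $D\succeq0$,

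$$\langle\Pi,\Sigma_T\rangle=L_T(\theta)+\langle M,\Phi\Phi^\top\rangle,\tag{4}$$

$$\Big\langle\Pi,\begin{bmatrix}\vartheta\\I\end{bmatrix}D\begin{bmatrix}\vartheta\\I\end{bmatrix}^\top\Big\rangle=\|\theta-\vartheta\|_D^2+\langle M,D\rangle.\tag{5}$$

Both right-hand sides are thus linear in $\Pi$. For $s\in[0,1]$, the mixture $(1-s)\Pi(\theta,M)+s\Pi(\theta',M')$ equals $\Pi(\theta_s,M_s)$, where

$$\theta_s=(1-s)\theta+s\theta',\qquad M_s=(1-s)M+sM'+s(1-s)(\theta-\theta')^\top(\theta-\theta').\tag{6}$$

Our estimate $\hat\theta_T$ is the $\theta$-component of a maximizer of the convex program

$$\begin{aligned}r_T^2=\max_{\theta,\ M\succeq0}\quad&\langle M,D_{\rm des}\rangle\\ \text{s.t.}\quad&\|\theta-\hat\theta_0\|_{D_0}^2+\langle M,D_0\rangle\le1,\\&L_T(\theta)+\langle M,\Phi\Phi^\top\rangle\le\gamma_{\rm w}.\end{aligned}\tag{7}$$

This is a matrix version of the relaxed Chebyshev center of Beck and Eldar [13]. The relaxation is exact here, by the rank argument used in quadratic matrix programming [14, 15]. We include the proof.

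**Lemma 5.** *Suppose that $\Theta_T\cap\Theta_0\ne\emptyset$.*

*(a) Every $\theta\in\Theta_T\cap\Theta_0$ satisfies $\|\theta-\hat\theta_T\|_{D_{\rm des}}\le r_T$.*

*(b) If $n_{\rm x}\ge2$, then for every $\vartheta$ there is $\theta\in\Theta_T\cap\Theta_0$ with $\|\theta-\vartheta\|_{D_{\rm des}}\ge r_T$.*

**Proof.** Let $\mathcal K$ be the set of weights that are feasible in (7). By (4) and (5), it is cut out of the set of all weights by two linear inequalities. It is therefore convex, and it is compact because $D_0\succ0$.

(a) Mix a maximizer with $\Pi(\theta,0)\in\mathcal K$. By (6) and optimality,

$$(1-s)r_T^2+s(1-s)\|\theta-\hat\theta_T\|_{D_{\rm des}}^2\le r_T^2.$$

Subtract $(1-s)r_T^2$, divide by $s$ and let $s\to0$.

(b) The linear function $\|\theta-\vartheta\|_{D_{\rm des}}^2+\langle M,D_{\rm des}\rangle$ has maximum at least $r_T^2$ on $\mathcal K$. The maximum is attained at an extreme point $\Pi=FF^\top$, where $F$ has full column rank $p$.

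Suppose that $p\ge n_{\rm x}+1$. Since $n_{\rm x}\ge2$,

$$\tfrac12p(p+1)\ge\tfrac12n_{\rm x}(n_{\rm x}+1)+n_{\rm x}+1>\tfrac12n_{\rm x}(n_{\rm x}+1)+2.$$

Hence there is a symmetric $X\ne0$ such that $FXF^\top$ has zero upper left block and is annihilated by both constraint functionals. Then $F(I\pm tX)F^\top\in\mathcal K$ for small $t$, which contradicts extremality. So $p=n_{\rm x}$, that is, $M=0$. The corresponding $\theta$ has the required properties. ∎

## 4 Minimal-energy targeted exploration

Section 4.1 restates the goal as a family of linear inequalities in $\Sigma_T$. Section 4.2 finds the energy needed to enforce one of them, and Section 4.3 gives a policy that enforces all of them. The minimal energy follows in Section 4.4. Section 4.5 treats least squares estimation and the rank of the data.

### 4.1 Conditions on the exploration data

Define

$$\mathcal P_{\rm des}=\left\{\Pi(\theta,M):\ \|\theta-\hat\theta_0\|_{D_0}^2+\langle M,D_0\rangle\le1\le\langle M,D_{\rm des}\rangle\right\}.\tag{8}$$

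Its elements describe collections of models that satisfy the prior on average and whose spread reaches the desired accuracy.

Call a set of weights *regular* if it is compact and convex, contains a positive definite matrix, and has $\theta\in\Theta_0$ for each of its elements $\Pi(\theta,M)$.

**Proposition 6.** *Let $D_{\rm des}\not\preceq D_0$. Then $\mathcal P_{\rm des}$ is regular. Suppose that $\Theta_T\cap\Theta_0\neq\emptyset$, and let $f_T=\min_{\Pi\in\mathcal P_{\rm des}}\langle\Pi,\Sigma_T\rangle$. Then $f_T>\gamma_{\rm w}$ implies $r_T<1$, and $f_T<\gamma_{\rm w}$ implies $r_T>1$.*

**Proof.** Compactness follows from $D_0\succ0$, and convexity from (5) and (6). Some vector $v$ satisfies $\|v\|_{D_0}<1<\|v\|_{D_{\rm des}}$. For small $t>0$, the matrix $M'=vv^\top+tI$ satisfies $\langle M',D_0\rangle<1<\langle M',D_{\rm des}\rangle$. Thus $\Pi'=\Pi(\hat\theta_0,M')$ is a positive definite element of $\mathcal P_{\rm des}$.

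If $r_T\ge1$, a maximizer of (7) lies in $\mathcal P_{\rm des}$, so $f_T\le\gamma_{\rm w}$. If $f_T<\gamma_{\rm w}$, mix a weight attaining $f_T$ with a small positive proportion of $\Pi'$. The mixture is feasible in (7), and by (6) its objective value exceeds one. ∎

### 4.2 The gain of a single weight

Fix $\Pi=\Pi(\theta,M)$. For an initial state $x$ and an input sequence $u$ of length $H$, define

$$q_H^\Pi(x,u)=\min_{x_1,\dots,x_H}\ \sum_{k<H}z_k^\top\Pi z_k,\qquad x_0=x.\tag{9}$$

This is a positive semidefinite quadratic form in $(x,u)$. It is the amount that $u$ is certain to add to $\langle\Pi,\Sigma\rangle$, whatever the plant and the disturbance are. Define the gains

$$g_H(\Pi)=\max_{\|u\|=1}q_H^\Pi(0,u),\qquad g_\infty(\Pi)=\sup_Hg_H(\Pi).\tag{10}$$

Appending a zero input shows that $g_H$ is nondecreasing in $H$.

To compute $g_H$, let $\mathcal V$ and $\mathcal Y$ be the block Toeplitz matrices that map $u$ and $w$ to $(\phi_0,\dots,\phi_{H-1})$ for the model $\theta$ started at rest. With $\mathcal N=I_H\otimes M^{1/2}$,

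$$q_H^\Pi(0,u)=\min_w\left(\|w\|^2+\|\mathcal N(\mathcal Vu+\mathcal Yw)\|^2\right)=u^\top\mathcal V^\top\mathcal N\left(I+\mathcal N\mathcal Y\mathcal Y^\top\mathcal N\right)^{-1}\mathcal N\mathcal Vu.\tag{11}$$

Thus $g_H(\Pi)$ is a largest eigenvalue, and it is continuous in $\Pi$. For a regular set $\mathcal P$, write $g_H(\mathcal P)=\min_{\Pi\in\mathcal P}g_H(\Pi)$.

The minimization in (9) knows the whole input in advance. The next lemma shows that a causal disturbance can enforce the same gain. Parts (a) and (b) are a form of classical $H_\infty$ theory [16], with the roles of input and disturbance exchanged. For $P\succeq0$, put

$$\Xi(P)=M+\theta^\top P(I+P)^{-1}\theta.$$

Minimizing over the successor state $x_+$ gives

$$\min_{x_+}\left(\|x_+-\theta\phi\|^2+\|\phi\|_M^2+\|x_+\|_P^2\right)=\phi^\top\Xi(P)\phi,\quad\text{attained at }x_+=(I+P)^{-1}\theta\phi.\tag{12}$$

**Lemma 7.** *Let Assumption 3 hold, and let $\Pi=\Pi(\theta,M)$ with $\theta\in\Theta_0$.*

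*(a) If $c>g_H(\Pi)$, there are matrices $0=P_0\preceq\dots\preceq P_H$ such that $\Xi(P_j)\preceq\operatorname{diag}(P_{j+1},cI)$ for all $j<H$.*

*(b) $g_\infty(\Pi)=\inf\{c:\ \Xi(P)\preceq\operatorname{diag}(P,cI)\text{ for some }P\succeq0\}$.*

*(c) $g_\infty(\Pi)-g_H(\Pi)=O(H^{-1/2})$, uniformly on every regular set.*

Appendix A contains the proof.

### 4.3 A policy for a convex set of weights

Algorithm 1 applies $J$ blocks of length $H$ along a single trajectory. Before each block it selects a weight on which the data are still small. It then applies the input that is most efficient for that weight.

---

**Algorithm 1** Targeted exploration with feedback

1. Specify a regular set $\mathcal P$, a level $\gamma\ge\gamma_{\rm w}$, a block length $H$ with $g_H(\mathcal P)>0$, a tolerance $\varepsilon\in(0,1]$ and a number of blocks $J$.
2. Set $\eta=(1+\varepsilon)\gamma/J$ and $\mu=4\eta/\varepsilon$.
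3. For $j=0,\dots,J-1$:
   - Compute $\Pi_j=\arg\min_{\Pi\in\mathcal P}\ \langle\Pi,\Sigma_{jH}\rangle-\mu\log\det\Pi$.
   - Take a maximizer in (10) for $\Pi_j$, and scale it to a sequence $v$ with $q_H^{\Pi_j}(0,v)=\eta$.
   - Apply $v$ or $-v$, whichever gives the larger value of $q_H^{\Pi_j}(x_{jH},\cdot)$.

---

**Proposition 8.** *Let Assumption 3 hold, and suppose that*

$$J\ge\frac{32n_\phi}{\varepsilon^2}\log\frac{4C}{\varepsilon},\qquad C=b\left(1+\frac2{g_H(\mathcal P)}\right)\max_{\Pi\in\mathcal P}\|\Pi\|.\tag{13}$$

*Then, in every scenario, Algorithm 1 yields*

$$\|u\|^2\le\frac{(1+\varepsilon)\gamma}{g_H(\mathcal P)}\qquad\text{and}\qquad\min_{\Pi\in\mathcal P}\langle\Pi,\Sigma_{JH}\rangle>\gamma.\tag{14}$$

Appendix B contains the proof. The policy does not need the value of $g_H(\mathcal P)$. Any positive lower bound can be used in (13), where it affects the number of blocks logarithmically and leaves the energy bound unchanged.

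Lemma 7 and Proposition 8 use $\Theta_0$ only through (2). They therefore hold for every compact set of stable plants.

### 4.4 The minimal energy

Define

$$\begin{aligned}g^\star=\inf_{c,\ \theta,\ M\succeq0,\ P\succeq0}\quad&c\\ \text{s.t.}\quad&M+\theta^\top P(I+P)^{-1}\theta\preceq\begin{bmatrix}P&0\\0&cI_{n_{\rm u}}\end{bmatrix},\\&\|\theta-\hat\theta_0\|_{D_0}^2+\langle M,D_0\rangle\le1\le\langle M,D_{\rm des}\rangle.\end{aligned}\tag{15}$$

This problem involves neither the experiment length nor a choice of frequencies.

**Theorem 9.** *Let Assumptions 1–3 hold, with $n_{\rm x}\ge2$ and $D_{\rm des}\not\preceq D_0$.*

*(a) For every $T$,*

$$E_T^\star\ge\frac{\gamma_{\rm w}}{g_T(\mathcal P_{\rm des})}\ge\frac{\gamma_{\rm w}}{g^\star}.$$

*(b) Suppose that $g_H(\mathcal P_{\rm des})>0$. Run Algorithm 1 with $\mathcal P=\mathcal P_{\rm des}$, $\gamma=\gamma_{\rm w}$ and $J$ as in (13), and use the estimator (7). This achieves the goal (3) with length $JH$ and energy $(1+\varepsilon)\gamma_{\rm w}/g_H(\mathcal P_{\rm des})$.*

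*(c) The minimal energy satisfies*

$$E_\infty^\star=\frac{\gamma_{\rm w}}{g^\star}.$$

*If $g^\star>0$, then $E_T^\star/\gamma_{\rm w}=1/g^\star+O\big((\log T/T)^{1/4}\big)$ as $T\to\infty$, uniformly in $\gamma_{\rm w}$.*

*Part (b) and the upper bounds in (c) also hold for $n_{\rm x}=1$.*

Appendix C contains the proof.

The variables in (15) describe the worst case. The plant $\theta$ is disturbed so that it behaves exactly like the plant $(I+P)^{-1}\theta$, and $M$ marks the directions in which the data stay uninformative.

The uniformity in $\gamma_{\rm w}$ also covers persistent disturbances. If $\gamma_{\rm w}=T\bar w^2$, as in the example of [1], the minimal average input power tends to $\bar w^2/g^\star$.

Theorem 9 also gives the dependence on the accuracy. Let $V_\theta(z)$ be the transfer matrix from $u$ to $\phi$. For $D_1\succ0$, define

$$\kappa=\min\left\{\|M^{1/2}V_\theta\|_\infty^2:\ \theta\in\Theta_0,\ M\succeq0,\ \langle M,D_1\rangle=1\right\}.$$

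This number is positive if every plant in $\Theta_0$ is controllable.

**Corollary 10.** *In the setting of Theorem 9, let $D_{\rm des}=\lambda D_1$ and $\kappa>0$. Then*

$$E_\infty^\star\le\frac{\gamma_{\rm w}}\kappa\left(\lambda+b\|D_1^{-1}\|\right),\qquad\lim_{\lambda\to\infty}\frac{E_\infty^\star}\lambda=\frac{\gamma_{\rm w}}\kappa.$$

Appendix D contains the proof. A departure from linear scaling in $D_{\rm des}$ is reported for the SDP design in [1, Fig. 4]. By Corollary 10, the minimal energy is asymptotically linear in $\lambda$, as it is for stochastic noise.

### 4.5 Least squares estimation and full-rank data

The design in [1] uses the ordinary least squares estimate. It certifies (3) through a condition on the data [1, Sec. 4.1] which, after a Schur complement, reads

$$\Phi\Phi^\top\succ0,\qquad\Phi\Phi^\top\succeq G\,D_{\rm des},\qquad G=\gamma_{\rm w}-\min_\theta L_T(\theta).\tag{16}$$

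Let $g^{\rm LS}\le g^\star$ be the value of (15) with the term $\langle M,D_0\rangle$ deleted.

**Corollary 11.** *Let Assumptions 1–3 hold. Consider all policies, of all lengths, that ensure (16) in every scenario. The infimum of their energies lies between $\gamma_{\rm w}/g^{\rm LS}$ and $2\gamma_{\rm w}/g^{\rm LS}$.*

The first requirement in (16) is the rank condition on which much of data-driven control rests [9, 11, 12]. Its cost has a closed form. For a stable plant $\theta=[A\ B]$, let

$$W_{\rm u}(\theta)=\sum_{k\ge0}A^kBB^\top(A^\top)^k,\qquad W_{\rm w}(\theta)=\sum_{k\ge0}A^k(A^\top)^k.$$

**Theorem 12.** *Let Assumption 1 hold, and let $\Theta_0$ be any nonempty compact convex set of Schur stable plants, with $n_{\rm x}\ge1$. Define*

$$\sigma=\min_{\theta\in\Theta_0}\lambda_{\min}\left(W_{\rm w}(\theta)^{-1}W_{\rm u}(\theta)\right).$$

*For $E\in[0,\infty)$, a policy with energy $E$ and of some finite length that ensures $\Phi\Phi^\top\succ0$ in every scenario exists if and only if $\sigma E>\gamma_{\rm w}$.*

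Appendix E contains the proofs of both results.

Theorem 12 applies in particular to a single known plant. Hence the threshold for a convex prior equals the threshold for its hardest member, as if that member were known in advance.

### 4.6 Discussion

*Computation:* For $\mathcal P_{\rm des}$, each block requires one determinant maximization in a matrix of size $2n_{\rm x}+n_{\rm u}$. Apart from its fixed upper left block, this matrix is subject to one linear and one convex quadratic constraint. Each block also requires one eigenvector of a matrix of size $Hn_{\rm u}$. By comparison, the general LMIs in [1] contain blocks of size $n_\phi+n_{\rm x}n_\phi^2$.

Problem (15) is an SDP for fixed $P$. Every feasible point gives the lower bound $\gamma_{\rm w}/c$ on the energy of all designs, and so provides a benchmark for any of them.

*Limitations:* Problem (15) is not jointly convex, and we do not claim that its value can be computed in polynomial time. For a fixed finite length, Theorem 9 gives two-sided bounds rather than the exact value. We have not optimized the number of blocks or the convergence rate. The lower bound in Theorem 9 needs $n_{\rm x}\ge2$ and the Kronecker structure of the ellipsoids. Measurement noise, amplitude constraints and guarantees that hold only with high probability are not treated.

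*Related works:* Minimal-energy signals that separate two given models under quadratic uncertainty bounds are computed with Riccati equations in auxiliary signal design [17]. Section 4.2 is close to that theory, but here a continuum of alternatives has to be excluded at once. The matrix $\Sigma_T$ serves as an information state in minimax adaptive control [18]. State-dependent disturbances that imitate a second plant are used for lower bounds in [10].

Algorithm 1 follows the reduction of Blackwell approachability [19] to online learning [20], with a logarithmic barrier as regularizer [21]. Related game-solving schemes are used for pure exploration in stochastic bandits [22]. Our contribution is to show that the problem of [1] reduces to such a game without loss, and that the game can be played on one disturbed trajectory without resets.

## 5 Examples

*A delay line:* Let $A$ be the lower shift matrix and $B=e_1$, and take $\Theta_0=\{[A\ B]\}$. Then $W_{\rm u}=I$ and $W_{\rm w}=\operatorname{diag}(1,\dots,n_{\rm x})$. By Theorem 12, full rank can be guaranteed exactly when $E>n_{\rm x}\gamma_{\rm w}$. A worst disturbance removes the fraction $1/n_{\rm x}$ of each input pulse at each stage, so that the last state never moves.

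*The role of convexity:* Let $n_{\rm x}=1$ and $A=0$, and let $B$ be one of $e_1^\top,\dots,e_{n_{\rm u}}^\top$. Each of these plants alone has threshold $\gamma_{\rm w}$. Now run a policy with energy $n_{\rm u}\gamma_{\rm w}$ along the zero state sequence. Some input channel receives energy at most $\gamma_{\rm w}$, so this rank-deficient record occurs in a scenario. Convexity therefore cannot be dropped from Theorem 12.

*The value of feedback:* The last example is a lightly damped oscillator with uncertain resonance frequency:

$$\hat A_0=\begin{bmatrix}0&-(1-2\tau)\tau^2\\ \tau^{-2}&0\end{bmatrix},\quad\hat B_0=\begin{bmatrix}1\\0\end{bmatrix},\quad D_0=\operatorname{diag}(1,K,K),\quad D_{\rm des}=\lambda\operatorname{diag}(1,\tau^{-4},\tau^2).\tag{17}$$

**Proposition 13.** *There is an absolute constant $c_1>0$ with the following property. For every sufficiently small $\tau>0$, there are $K$ and $\lambda$ such that (17) satisfies Assumption 3, $0<E_\infty^\star<\infty$, and every predetermined input that achieves (3), with any length and any estimator, has energy at least $c_1E_\infty^\star/\tau$.*

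Appendix F contains the proof. A predetermined input has to cover all possible resonances, whereas a feedback policy can concentrate on the true one. No refinement of a predetermined multi-sine design can remove this gap.

## 6 Conclusion

We have determined the minimal energy of robust targeted exploration in the limit of long experiments, for stable ellipsoidal priors with at least two states and energy-bounded disturbances. It is given by one optimization problem with a Riccati inequality, and a feedback policy built from convex steps approaches it. The same method gives a closed formula for the energy that guarantees full-rank data. The exact value at a fixed length and the case of noisy output measurements remain open.

## A Proof of Lemma 7

We omit $\Pi$ from the notation and put $a=b\|M\|$. Taking $w=0$ in (11) and using (2) gives $g_H\le a$. Applying (2) to a single disturbance pulse gives $\sum_k\|A^kx\|^2\le b\|x\|^2$, and hence $q_j(x,0)\le a\|x\|^2$.

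**Part (a).** Set $q_0=0$. For $j\le H$, define $P_j$ by

$$\|x\|_{P_j}^2=\max_u\left(q_j(x,u)-c\|u\|^2\right).$$

The maximum exists because $c>g_H\ge g_j$. Appending a zero input shows that $0=P_0\preceq\dots\preceq P_H$.

Since $\sqrt{q_j}$ is a seminorm, $q_j(x,u)\le(\sqrt a\,\|x\|+\sqrt{g_H}\,\|u\|)^2$. Maximizing over $\|u\|$ gives

$$P_j\preceq\frac{ca}{c-g_H}I.\tag{18}$$

Fix $j<H$ and $\phi=(x,u_0)$. For every input sequence $u'$ of length $j$,

$$q_{j+1}(x,(u_0,u'))-c\|u'\|^2=\min_{x_+}\left(\|x_+-\theta\phi\|^2+\|\phi\|_M^2+q_j(x_+,u')-c\|u'\|^2\right).$$

The expression in parentheses is a quadratic function that is strictly convex in $x_+$ and strictly concave in $u'$. It has a saddle point, so maximization over $u'$ commutes with minimization over $x_+$. By (12), the resulting value is $\phi^\top\Xi(P_j)\phi$.

The left-hand side is at most $\|x\|_{P_{j+1}}^2+c\|u_0\|^2$ for every $u'$. This proves (a).

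**Part (b).** If $c>g_\infty$, the matrices $P_j$ are defined for all $j$. They are nondecreasing and, by (18), bounded. Their limit $P$ satisfies $\Xi(P)\preceq\operatorname{diag}(P,cI)$.

Conversely, suppose that this inequality holds. Let $x_0=0$ and $x_{k+1}=(I+P)^{-1}\theta\phi_k$. By (12),

$$z_k^\top\Pi z_k+\|x_{k+1}\|_P^2\le\|x_k\|_P^2+c\|u_k\|^2.\tag{19}$$

Summation gives $q_H(0,u)\le c\|u\|^2$ for all $H$ and $u$.

**Part (c).** Take $c=g_H+H^{-1/2}\le a+1$ in (a). By (18), there is $j<H$ with

$$\operatorname{tr}(P_{j+1}-P_j)\le\delta:=n_{\rm x}\,a(a+1)H^{-1/2}.$$

Hence $\Xi(P_j)\preceq\operatorname{diag}(P_j+\delta I,cI)$.

For an input $u$ of any finite length, let $x_0=0$ and $x_{k+1}=(I+P_j)^{-1}\theta\phi_k$. Put $w_k=x_{k+1}-\theta\phi_k$ and $R=\sum_kz_k^\top\Pi z_k$, so that $\|w\|^2\le R$. Summing as in (19) and using (2) gives

$$R\le c\|u\|^2+\delta b\left(\|u\|^2+R\right).$$

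Therefore $g_\infty\le(c+\delta b)/(1-\delta b)$ whenever $\delta b<1$. Since $a$ is bounded on a regular set, (c) follows. ∎

## B Proof of Proposition 8

Block $j$ uses the energy $\eta/g_H(\Pi_j)\le\eta/g_H(\mathcal P)$. This gives the first inequality in (14). For the second, define

$$\Psi(\Sigma)=\min_{\Pi\in\mathcal P}\left(\langle\Pi,\Sigma\rangle-\mu\log\det\Pi\right).$$

Since $\mathcal P$ is regular, the minimizer exists, is unique and is positive definite.

**Part I: one block.** Write $\Sigma=\Sigma_{jH}$, $\Delta=\Sigma_{(j+1)H}-\Sigma$ and $q=q_H^{\Pi_j}$. The parallelogram identity gives

$$q(x,v)+q(x,-v)=2q(x,0)+2q(0,v)\ge2\eta.$$

By the choice of sign and by (9), it follows that $\langle\Pi_j,\Delta\rangle\ge\eta$.

Optimality of $\Pi_j$ on the convex set $\mathcal P$ means that

$$\langle\Pi-\Pi_j,\ \Sigma-\mu\Pi_j^{-1}\rangle\ge0\qquad\text{for all }\Pi\in\mathcal P.$$

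Let $N=2n_{\rm x}+n_{\rm u}$ and $X=\Pi_j^{-1}+\Delta/\mu$. For every positive definite $\Pi\in\mathcal P$, we obtain

$$\begin{aligned}\langle\Pi,\Sigma+\Delta\rangle-\mu\log\det\Pi&\ge\langle\Pi_j,\Sigma\rangle+\mu\left(\langle\Pi,X\rangle-N-\log\det\Pi\right)\\&\ge\langle\Pi_j,\Sigma\rangle+\mu\log\det X\\&=\Psi(\Sigma)+\mu\log\det\left(I+\Pi_j^{1/2}\Delta\Pi_j^{1/2}/\mu\right).\end{aligned}$$

The second step applies $t-1\ge\log t$ to the eigenvalues of $X^{1/2}\Pi X^{1/2}$. Since $\det(I+Y)\ge1+\operatorname{tr}Y$ for $Y\succeq0$,

$$\Psi(\Sigma+\Delta)-\Psi(\Sigma)\ge\mu\log(1+\varepsilon/4)\ge\eta(1-\varepsilon/8).$$

**Part II: all blocks.** Summing over $j$ and using $\varepsilon\le1$ gives

$$\Psi(\Sigma_{JH})-\Psi(0)\ge(1+3\varepsilon/4)\gamma.\tag{20}$$

Here $\Psi(0)=-\mu\log\det\Pi_0$. By (2), the energy bound and $\gamma_{\rm w}\le\gamma$, we have $\langle\Pi_0,\Sigma_{JH}\rangle\le C\gamma$.

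Let $\Pi\in\mathcal P$ and $s=\varepsilon/(4C)$. Then $s<1$, because $C\ge1$. By (6), the mixture $(1-s)\Pi+s\Pi_0$ has determinant at least $s^{n_\phi}\det\Pi_0$. Inserting this mixture into the definition of $\Psi$ gives

$$\Psi(\Sigma_{JH})-\Psi(0)\le\langle\Pi,\Sigma_{JH}\rangle+\frac{\varepsilon\gamma}4+\mu n_\phi\log\frac{4C}\varepsilon.$$

Since $\mu\le8\gamma/(\varepsilon J)$, condition (13) bounds the last term by $\varepsilon\gamma/4$. Together with (20), this yields $\langle\Pi,\Sigma_{JH}\rangle\ge(1+\varepsilon/4)\gamma$. ∎

## C Proof of Theorem 9

By Lemma 7(b), $g^\star$ is the infimum of $g_\infty$ over $\mathcal P_{\rm des}$. Lemma 7(c) then gives

$$g^\star-O(H^{-1/2})\le g_H(\mathcal P_{\rm des})\le g^\star.\tag{21}$$

**Part (a).** Consider any estimator and any policy of length $T$ with energy $E<\gamma_{\rm w}/g_T(\mathcal P_{\rm des})$. Choose $\Pi=\Pi(\theta,M)\in\mathcal P_{\rm des}$ and $c>g_T(\Pi)$ such that $cE<\gamma_{\rm w}$. With the matrices of Lemma 7(a), present the policy with the states

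$$x_{k+1}=(I+P_{T-1-k})^{-1}\theta\phi_k.$$

By (12),

$$z_k^\top\Pi z_k+\|x_{k+1}\|_{P_{T-1-k}}^2\le\|x_k\|_{P_{T-k}}^2+c\|u_k\|^2.$$

Summation gives $\langle\Pi,\Sigma_T\rangle\le cE<\gamma_{\rm w}$. In particular $\theta\in\Theta_T\cap\Theta_0$, and Proposition 6 gives $r_T>1$.

Let $\vartheta$ be the estimate produced from this record. By Lemma 5(b), some $\theta'\in\Theta_T\cap\Theta_0$ satisfies $\|\theta'-\vartheta\|_{D_{\rm des}}>1$. The plant $\theta'$ and the disturbance sequence $w_k=x_{k+1}-\theta'\phi_k$ form a scenario. The policy is deterministic, so it generates the same record in this scenario, and (3) fails.

This proves the first inequality in (a). The second follows from (21).

**Part (b).** Proposition 8 gives the energy bound and $f_{JH}>\gamma_{\rm w}$. Proposition 6 gives $r_{JH}<1$, and Lemma 5(a) gives (3). None of these steps needs $n_{\rm x}\ge2$.

**Part (c).** If $g^\star=0$, the claim follows from (a). Otherwise, (21) gives $g_H(\mathcal P_{\rm des})\ge g^\star/2$ for all large $H$.

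For large $T$, take $\varepsilon=(\log T/T)^{1/4}$. Let $J$ be the smallest integer that satisfies (13) with $g^\star/2$ in place of $g_H(\mathcal P)$, and put $H=\lfloor T/J\rfloor$. Then $J=O(\sqrt{T\log T})$ and $H^{-1/2}=O(\varepsilon)$.

Run Algorithm 1 and apply zero input for the remaining steps. Part (b) and (21) give $E_T^\star/\gamma_{\rm w}\le1/g^\star+O(\varepsilon)$. No constant depends on $\gamma_{\rm w}$. Part (a) gives the matching lower bound. ∎

## D Proof of Corollary 10

In (11), the bound (2) gives $\|\mathcal N\mathcal Yw\|^2\le b\|M\|\|w\|^2$. By the triangle and Cauchy–Schwarz inequalities,

$$\|\mathcal N\mathcal Vu\|^2\le(1+b\|M\|)\left(\|w\|^2+\|\mathcal N(\mathcal Vu+\mathcal Yw)\|^2\right).$$

Together with the choice $w=0$, this shows that

$$\frac{\|M^{1/2}V_\theta\|_\infty^2}{1+b\|M\|}\le g_\infty(\Pi(\theta,M))\le\|M^{1/2}V_\theta\|_\infty^2.\tag{22}$$

Scaling $M$ down does not increase $g_\infty$. When minimizing over $\mathcal P_{\rm des}$, we may therefore assume that $\langle M,D_1\rangle=1/\lambda$. Then $\|M\|\le\|D_1^{-1}\|/\lambda$, and (22) gives $g^\star\ge\kappa/(\lambda+b\|D_1^{-1}\|)$. This proves the upper bound.

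Now let $\theta$ be an interior point of $\Theta_0$, and let $M\succeq0$ satisfy $\langle M,D_1\rangle=1$. For large $\lambda$, we have $\Pi(\theta,M/\lambda)\in\mathcal P_{\rm des}$. By (22),

$$\limsup_{\lambda\to\infty}\lambda g^\star\le\|M^{1/2}V_\theta\|_\infty^2.$$

By continuity, the infimum of the right-hand side over these $\theta$ and $M$ is $\kappa$. ∎

## E Proofs of Corollary 11 and Theorem 12

For $D\succ0$, let $\mathcal P_D$ be the convex hull of the weights $\Pi(\theta,M)$ with $\theta\in\Theta_0$ and $\langle M,D\rangle=1$. By (6) and convexity of $\Theta_0$, every element of $\mathcal P_D$ has $\theta\in\Theta_0$ and $\langle M,D\rangle\ge1$. The set $\mathcal P_D$ is regular.

In every scenario, choosing $\theta=\theta_{\rm tr}$ in (4) gives

$$\min_{\Pi\in\mathcal P_D}\langle\Pi,\Sigma_T\rangle\le\gamma_{\rm w}+\lambda_{\min}\left(D^{-1}\Phi\Phi^\top\right).\tag{23}$$

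**Proof of Corollary 11.** For the upper bound, assume that $g^{\rm LS}>0$. By Lemma 7, $g_H(\mathcal P_{D_{\rm des}})\ge g^{\rm LS}-O(H^{-1/2})$. Apply Proposition 8 to this set with $\gamma=2\gamma_{\rm w}$. By (23), the data satisfy $\Phi\Phi^\top\succ\gamma_{\rm w}D_{\rm des}$, which implies (16). Letting $H\to\infty$ and $\varepsilon\to0$ proves the upper bound.

For the lower bound, consider a policy with energy $E<\gamma_{\rm w}/g^{\rm LS}$. Choose a feasible point $(c,\theta,M,P)$ of the problem defining $g^{\rm LS}$ with $cE<\gamma_{\rm w}$. Present the states $x_{k+1}=(I+P)^{-1}\theta\phi_k$. By (19),

$$L_T(\theta)+\langle M,\Phi\Phi^\top\rangle<\gamma_{\rm w}.$$

So the record occurs in a scenario. The model $(I+P)^{-1}\theta$ fits it exactly, and hence $G=\gamma_{\rm w}$. Since $\langle M,\Phi\Phi^\top\rangle<G\langle M,D_{\rm des}\rangle$, condition (16) fails. ∎

**Proof of Theorem 12.**

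**Part I: necessity.** Let $\sigma E\le\gamma_{\rm w}$, and let $\theta=[A\ B]$ attain $\sigma$. If $\sigma=0$, this plant is uncontrollable, and $w=0$ gives rank-deficient data.

Otherwise, $Q=W_{\rm u}/\sigma-W_{\rm w}$ is positive semidefinite and singular. The Lyapunov equations of the two Gramians give

$$AQA^\top+BB^\top/\sigma=I+Q.$$

Hence $(I+Q)^{-1/2}[AQ^{1/2}\ \ B/\sqrt\sigma]$ has orthonormal rows.

Set $\xi_0=0$, $\xi_{k+1}=(I+Q)^{-1}\theta\phi_k$ and $w_k=-\xi_{k+1}$. Then $x_k=Q\xi_k$ for all $k$. Applying the above matrix to $(Q^{1/2}\xi_k,\sqrt\sigma\,u_k)$ gives

$$\|w_k\|^2+\|\xi_{k+1}\|_Q^2\le\|\xi_k\|_Q^2+\sigma\|u_k\|^2.$$

Thus $\|w\|^2\le\sigma E\le\gamma_{\rm w}$ for every policy with energy $E$. All states lie in the range of $Q$, so $\Phi\Phi^\top$ is singular.

**Part II: sufficiency.** Let $\sigma E>\gamma_{\rm w}$, and choose $c$ with $\gamma_{\rm w}/E<c<\sigma$. Suppose that $\theta\in\Theta_0$, $M\succeq0$ and $P\succeq0$ satisfy $\Xi(P)\preceq\operatorname{diag}(P,cI)$. We first bound $\operatorname{tr}M$.

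Consider the conjugate function [3]

$$\psi(v)=\sup_x\left(2v^\top x-\|x\|_P^2\right)\in[0,\infty].$$

For $\phi=(x,u)$, put $x_+=(I+P)^{-1}\theta\phi$ and $w=x_+-\theta\phi$. By (12), $\|w\|^2+\|x_+\|_P^2\le\|x\|_P^2+c\|u\|^2$. Consequently,

$$2v^\top\theta\phi-\|x\|_P^2-c\|u\|^2\le2v^\top x_+-\|x_+\|_P^2-2v^\top w-\|w\|^2\le\psi(v)+\|v\|^2.$$

Taking the supremum over $\phi$ gives

$$\psi(A^\top v)+\|B^\top v\|^2/c\le\psi(v)+\|v\|^2.$$

Iterate this inequality and use $\psi\ge0$. Since $W_{\rm u}\succeq\sigma W_{\rm w}$ and $W_{\rm w}\succeq I$, we obtain

$$\psi(v)\ge v^\top(W_{\rm u}/c-W_{\rm w})v\ge(\sigma/c-1)\|v\|^2.$$

A unit eigenvector $v$ of $P$ with eigenvalue $p>0$ has $\psi(v)=1/p$. Hence $\|P\|\le c/(\sigma-c)$. As $M\preceq\operatorname{diag}(P,cI)$,

$$\operatorname{tr}M\le\frac{n_{\rm x}c}{\sigma-c}+n_{\rm u}c.$$

Choose $\lambda$ larger than this bound, and put $D=I/\lambda$. Every element of $\mathcal P_D$ has $\operatorname{tr}M\ge\lambda$. For such a weight, the Riccati inequality is infeasible at level $c$, and hence at every lower level. By Lemma 7(b), $g_\infty\ge c$ on $\mathcal P_D$.

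By Lemma 7(c), we can choose $H$ and $\varepsilon$ with $(1+\varepsilon)\gamma_{\rm w}/g_H(\mathcal P_D)\le E$. Apply Proposition 8 with $\gamma=\gamma_{\rm w}$. Then (14) and (23) give $\Phi\Phi^\top\succ0$. ∎

## F Proof of Proposition 13

Let $\tau\le1/8$ and $D_1=\operatorname{diag}(1,\tau^{-4},\tau^2)$. As $K\to\infty$, the ellipsoid $\Theta_0$ shrinks to a disc. This disc consists of the plants in which only the first column of $\hat A_0$ is perturbed, by a vector $(\delta_1,\delta_2)$ with $\delta_1^2+\delta_2^2\le1$.

For these plants, the transfer function from $u$ to the first state is

$$F(z)=\frac z{z^2-\delta_1z+\rho},\qquad\rho=(1-2\tau)(1+\tau^2\delta_2).$$

Its denominator is the characteristic polynomial. Since $0<\rho<1$ and $|\delta_1|<1+\rho$, the plants are stable.

**Part I: feedback.** On the disc,

$$\tau D_1^{-1/2}V_\theta(z)=\left(\tau F(z),\ \tau(1+\tau^2\delta_2)F(z)/z,\ 1\right)^\top.$$

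Let $z_1=e^{\mathrm i\omega}$, where $\omega\in[\pi/3,2\pi/3]$ satisfies $2\cos\omega=\delta_1$. Then $F(z_1)=z_1/(\rho-1)$. As $\tau\to0$, the displayed vector converges, uniformly on the disc, to $(-z_1/2,-1/2,1)^\top$ at $z=z_1$ and to $(0,0,1)^\top$ at $z=1$.

The real and imaginary parts of the first limit, together with the second limit, form a basis of $\mathbb R^3$. This basis is uniformly well conditioned, because $\sin\omega\ge\sqrt3/2$. Hence there is an absolute constant $c_0>0$ such that, for all small $\tau$, all plants in the disc and all $M\succeq0$,

$$\|M^{1/2}V_\theta\|_\infty^2\ge c_0\tau^{-2}\langle M,D_1\rangle.$$

Fix such a $\tau$. By continuity and compactness, for large $K$ Assumption 3 holds and $\kappa\ge c_0/(2\tau^2)$. Take $\lambda\ge\max\{16,\ b\|D_1^{-1}\|\}$, so that $D_{\rm des}\not\preceq D_0$. The value $g^\star$ is finite by (22). Theorem 9 and Corollary 10 therefore give

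$$0<E_\infty^\star\le4\gamma_{\rm w}\lambda\tau^2/c_0.\tag{24}$$

**Part II: predetermined inputs.** Let $\theta_\delta$ be the plant with $(\delta_1,\delta_2)=(\delta,0)$, and let $F_\delta$ be its transfer function. Suppose that a predetermined input $u$ achieves (3), and extend it by zeros. Put $t=2/\sqrt\lambda\le1/2$.

For $|\delta|\le1/2$, the plants $\theta_{\delta\pm t}$ lie in $\Theta_0$ and are at distance $4$ from each other in $\|\cdot\|_{D_{\rm des}}$. They cannot both be consistent with the undisturbed record of $\theta_\delta$. Each has residual at most $t^2\|F_\delta u\|^2$ on that record. Therefore

$$\|F_\delta u\|^2>\gamma_{\rm w}\lambda/4\qquad\text{for all }|\delta|\le1/2.\tag{25}$$

For any frequency $\omega$,

$$|F_\delta(e^{\mathrm i\omega})|^{-2}=\left((2-2\tau)\cos\omega-\delta\right)^2+4\tau^2\sin^2\omega.$$

If $|\sin\omega|\ge1/2$, the integral of $|F_\delta(e^{\mathrm i\omega})|^2$ over $\delta\in\mathbb R$ is at most $\pi/\tau$. If $|\sin\omega|<1/2$, then $|F_\delta(e^{\mathrm i\omega})|\le1$ for $|\delta|\le1/2$. In both cases, the integral over $|\delta|\le1/2$ is at most $\pi/\tau$.

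Integrating (25) and using Parseval's identity gives $\|u\|^2\ge\gamma_{\rm w}\lambda\tau/(4\pi)$. Together with (24), this proves the claim with $c_1=c_0/(16\pi)$. ∎
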